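# Learning Myerson's Auction without Mixing and without an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudík et al. use an offline revenue-maximization oracle to compete with Myerson's optimal auction when bids follow a fast-mixing Markov chain whose stationary distribution is independent across bidders. In expectation, their guarantee needs no mixing. It holds for every stationary process with such a distribution, and for an i.i.d. sample presented in adversarial order. Since Myerson's auction is easy to compute, we ask whether the oracle can be removed from this guarantee.

We show that it can, and we determine the cost. With $n$ bidders, a polynomial-time seller comes within $\epsilon$ of Myerson's revenue per round after $(n/\epsilon)^{O(\log(1/\epsilon))}$ rounds, using randomly chosen deterministic truthful auctions. Under the noisy $k$-XOR assumption, every polynomial-time seller needs $n^{\Omega(\log(1/\epsilon))}$ rounds for fixed $\epsilon$, even if it may run any auction that is truthful in expectation. The obstacle is purely computational: an unrestricted seller needs only $\tilde\Theta(n/\epsilon^2)$ rounds, as with i.i.d. bids.

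## 1 Introduction

A seller who runs an auction every day can use past bids to improve its rules. When the bidders are independent and the rounds are i.i.d., this problem is well understood. With $n$ bidders and values in $[0,1]$, $\tilde\Theta(n/\epsilon^2)$ rounds are necessary and sufficient to come within $\epsilon$ of the optimal auction of Myerson (1981), and the learner runs in polynomial time (Guo et al., 2019). Markets, however, have seasons and long-lived regimes. Bidders who are independent in aggregate can be strongly correlated over the period that the seller has seen so far.

Dudík et al. (2020) address dependence over time through adversarial online learning. Their Generalized FTPL algorithm has low regret against discretized level auctions on every bid sequence, given an oracle that finds the best such auction for a weighted set of bid profiles. They deduce that it competes with Myerson's auction when the bids follow a fast-mixing Markov chain with a product stationary distribution $F$.

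Mixing enters their argument only to show that the revenue of one fixed auction concentrates. For expected revenue, linearity of expectation suffices. Their regret bound of $O(n^{3/5}T^{9/10})$ over $T$ rounds therefore holds whenever the profile in a uniformly random round has law $F$. We call such a process *balanced*. Stationary chains are balanced however slowly they mix, and so is an i.i.d. sample that an adversary has reordered.

The benchmark in this guarantee is easy to compute from $F$. The oracle, in contrast, must optimize over correlated data and has no known polynomial-time implementation. This leads to our question.

> *Can a polynomial-time seller match Myerson's revenue on every balanced process, and how many rounds does it need?*

We describe the answer below and summarize it in Table 1. Appendix A discusses related work and the origins of our techniques.

### 1.1 Oracle-Free Learning with Clock Auctions

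Our first result removes the oracle. It is stated formally as Theorem 3.7.

**Informal Theorem 1.1.** *A polynomial-time seller loses at most $\epsilon$ per round relative to Myerson's auction, on every balanced process, once $T\ge (n/\epsilon)^{O(\log(1/\epsilon))}$. It runs only deterministic truthful auctions, chosen at random.*

The seller never estimates $F$. It relies on two ideas.

**Pruning Bidders.** The reserves of Myerson's auction can be raised, at cost $\epsilon$, until only $O(\log(1/\epsilon))$ bidders clear them on average. The pruned auction can be run as an ascending clock auction in which, typically, all but a few bidders face the same price. There are few such price vectors.

**Relaxing Auctions to Flows.** A clock auction traces a path through the price vectors. We replace the path by signed edge weights, each a sum of terms that involve few bidders. Arbitrary weights define a truthful auction, whose revenue has a concave lower bound. Truncated inclusion–exclusion gives weights for which this bound is close to Myerson's revenue, and gradient ascent competes with those weights.

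### 1.2 A Matching Lower Bound

Our second result shows that the exponent of $n$ is optimal up to a constant factor (Theorem 4.5).

**Informal Theorem 1.2.** *If noisy $k$-XOR is hard, then for fixed $\epsilon$ every polynomial-time seller needs $n^{\Omega(\log(1/\epsilon))}$ rounds. This holds for stationary reversible Markov chains and for reordered i.i.d. samples.*

Together, the two results say that with $T=n^s$ rounds the best per-round loss in polynomial time is $2^{-\Theta(s)}$. This does not vanish as $n$ grows, whereas the loss with the oracle is $n^{-\Omega(s)}$ for $s>6$.

The proof splits a product distribution into two seasons. The first encodes noisy parities of a secret, and doing well in it requires detecting them. In the second, the comparison auction is exactly optimal, so the seller cannot recover what it lost.

### 1.3 The Statistical Rate

Finally, the lack of mixing has almost no statistical cost (Theorem 5.3).

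**Informal Theorem 1.3.** *A computationally unrestricted seller has regret $\tilde O(\sqrt{nT})$ on every balanced process.*

**Table 1.** Rounds needed to lose at most $\epsilon$ per round. The fourth row is conditional on Assumption 4.1.

| Seller | Bid process | Rounds | Reference |
|---|---|---|---|
| polynomial time | i.i.d. | $\tilde\Theta(n/\epsilon^2)$ | Guo et al. |
| oracle-efficient | balanced | $O(n^6/\epsilon^{10})$ | Dudík et al. |
| polynomial time | balanced | $(n/\epsilon)^{O(\log(1/\epsilon))}$ | Section 3 |
| polynomial time | Markovian or reordered | $n^{\Omega(\log(1/\epsilon))}$ | Section 4 |
| unrestricted | balanced | $\tilde\Theta(n/\epsilon^2)$ | Section 5 |

## 2 Balanced Processes and Priority Auctions

One item is offered in each of $T$ rounds to $n\ge2$ bidders with values in $[0,1]$. An auction selects at most one winner, possibly at random, and charges him an amount between $0$ and his bid. Let $x_i(v)$ and $p_i(v)$ be bidder $i$'s winning probability and expected payment on profile $v$. The auction is *truthful* if bidding his value maximizes each bidder's expected utility, whatever the others bid. We write $\mathrm{Rev}(a,v)=\sum_ip_i(v)$ for the revenue of auction $a$, and $\mathrm{Rev}(a,F)$ for its mean under $F$. The optimum over truthful auctions is $\mathrm{Opt}(F)$.

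A *seller* knows $n$ and $T$. In round $t$ it commits to a truthful auction $a_t$ and then observes the profile $v_t$. It is *polynomial-time* if choosing and running its auctions takes time polynomial in $n$, $T$ and the bit length of the bids.

**Definition 2.1 (Balanced Process).** Let $F$ be a product distribution on $[0,1]^n$, unknown to the seller. A random sequence $v_1,\dots,v_T$, independent of the seller's coins, is *$F$-balanced* if the average of the laws of $v_1,\dots,v_T$ is $F$. The seller's regret is
$$\mathrm{Regret}=T\cdot\mathrm{Opt}(F)-\mathbb E\sum_{t=1}^T\mathrm{Rev}(a_t,v_t).$$

Our upper bounds use balance only through the identity $\mathbb E\sum_th(v_t)=T\,\mathbb E_Fh$ for fixed functions $h$. They work with a grid size $m$ and rounded bids $b_i=\lfloor mv_i\rfloor\in\{0,\dots,m\}$.

**Definition 2.2 (Priority Auction).** A priority auction has reserves $r_i\in\{0,\dots,m+1\}$ and a strict total order $\prec$ on the pairs $(i,u)$ with $r_i\le u\le m$, such that $(i,u)\prec(i,u+1)$. Bidder $i$ is *active* if $b_i\ge r_i$. The active bidder with the highest pair $(i,b_i)$ wins. He pays $u/m$, where $u$ is the least rounded bid with which he would win.

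Discretized level auctions (Morgenstern and Roughgarden, 2015) have this form, with their tie-breaking rule folded into the order. The next fact combines results of Elkind (2007) and Devanur et al. (2016); see Section 4.3 of Dudík et al. (2020).

**Fact 2.3.** *For every product distribution $F$ and every $m$, some priority auction $a$ has $\mathrm{Rev}(a,F)\ge\mathrm{Opt}(F)-1/m$.*

The *mass* of the pair $(i,u)$ is $\Pr_F[b_i=u]$. The mass of an auction is the total mass of its pairs, which is the expected number of active bidders.

**Lemma 2.4 (Pruning).** *For every product distribution $F$, every $m$ and every $L>0$, some priority auction of mass at most $L+1$ has expected revenue at least $\mathrm{Opt}(F)-1/m-2e^{-L/2}$.*

*Proof.* Take the auction of Fact 2.3. If its mass exceeds $L+1$, keep only the shortest top segment of its order that has mass at least $L$. This raises the reserves and leaves mass at most $L+1$.

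Let $Z$ be the number of bidders who are still active. If $Z\ge2$, the runner-up's pair survives, and so does every pair above it. The winner and the price are then unchanged. By independence,
$$\Pr[Z\le1]\le2\,\mathbb E\,2^{-Z}=2\prod_i\bigl(1-\tfrac12\Pr[i\text{ active}]\bigr)\le2e^{-L/2}.\qquad\square$$

## 3 Oracle-Free Online Auction Design

In this section we define a family of truthful auctions indexed by a vector of weights. We then show that gradient ascent on the weights competes with every priority auction that has few active bidders.

### 3.1 Clock Auctions

Let $b\wedge P$ denote the coordinatewise minimum. For the analysis we also allow $b_i=-1$, which represents an absent bidder.

**Definition 3.1 (Clock Auction).** A clock auction is a deterministic procedure that maintains a price vector $P\in\{0,\dots,m+1\}^n$, initially $0$. It may inspect $b\wedge P$ and nothing else about $b$. It only raises prices, and it eventually stops. Bidder $i$ *accepts* $P$ if $b_i\ge P_i$. At the end, the accepting bidder with the highest price wins, with ties broken by index, and pays $P_i/m$.

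Let $\rho(P,b)\in[0,1]$ be the revenue from stopping at $P$, which is $0$ if nobody accepts. The *walk* on $b$ is the sequence of distinct price vectors visited, followed by a terminal vertex $\mathrm{stop}$.

**Lemma 3.2.** *If the walk on $b$ visits $P$ and $b'\wedge P=b\wedge P$, then the walk on $b'$ also visits $P$ and has the same next vertex. Every clock auction is truthful.*

*Proof.* Every earlier price vector $P'$ satisfies $P'\le P$, so $b'\wedge P'=b\wedge P'$. The two runs thus make the same observations until they leave $P$.

For truthfulness, fix $b_{-i}$ and suppose that $i$ can win. Let $u$ be his least winning bid and let $P$ be the resulting final prices, so $P_i\le u$. Every bid of at least $P_i$ gives the same walk and the same accepting bidders, and hence wins at price $P_i/m$. So $P_i=u$, and $i$ faces the posted price $u/m$. $\square$

**Construction of the Auctions.** Fix an integer $d\ge1$. Let $\mathcal P$ be the set of price vectors in which all but at most $d$ coordinates are equal. Let $G$ be the acyclic graph on $\mathcal P\cup\{\mathrm{stop}\}$ with an edge $P\to P'$ whenever $P\le P'$ and $P\ne P'$, and an edge $P\to\mathrm{stop}$ for every $P$.

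A weight vector $w$ has a real entry $w(e,A,z)$ for every edge $e$, every $A\subseteq[n]$ with $|A|\le d$, and every $z\in\{0,\dots,m\}^A$. For an edge $e$ leaving $P$, put
$$y_{w,b}(e)=\sum_{|A|\le d}w\bigl(e,A,(b\wedge P)_A\bigr).$$

Write $x^+=\max\{x,0\}$. The auction $\mathcal C_w$ walks on $G$ from $0$. At each vertex it takes an outgoing edge $e$ with probability proportional to $y_{w,b}(e)^+$, and it stops if all these numbers vanish. The probabilities at $P$ depend only on $b\wedge P$. Drawing one uniform random number per vertex in advance therefore turns $\mathcal C_w$ into a deterministic clock auction, which is truthful by Lemma 3.2.

Let $K=(n+1)(m+2)$. There are at most $K^d$ pairs $(A,z)$, and $|\mathcal P|\le K^{d+1}$. So the number of weights is $M\le K^{3d+2}$.

### 3.2 A Concave Lower Bound on Revenue

For $y=y_{w,b}$, let $\mathrm{out}(P)$ be the sum of $y(e)^+$ over edges leaving $P$. Let $\mathrm{in}(P)$ be the sum of the signed values $y(e)$ over edges entering $P$. Define
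$$g_b(w)=\sum_{P\in\mathcal P}\rho(P,b)\,y(P\to\mathrm{stop})\;-\;\sum_{P\in\mathcal P}\bigl(\mathrm{out}(P)-\mathrm{in}(P)-\mathbf 1_{P=0}\bigr)^+.\tag{1}$$
The first sum is the revenue that $y$ would earn if it were a unit flow. The second is a penalty for flow created at a vertex.

**Lemma 3.3.** *The function $g_b$ is concave, and $\mathrm{Rev}(\mathcal C_w,b)\ge g_b(w)$ for all $w$ and $b$.*

*Proof.* The vector $y$ is linear in $w$. Each penalty term is the positive part of a convex function of $y$, so $g_b$ is concave.

Let $V(P)\in[0,1]$ be the expected revenue of the walk started at $P$. Set $V(e)=V(P')$ for $e=(P\to P')$ and $V(e)=\rho(P,b)$ for $e=(P\to\mathrm{stop})$. At every $P$, including those with $\mathrm{out}(P)=0$,
$$V(P)\,\mathrm{out}(P)=\sum_{e\text{ leaving }P}y(e)^+V(e)\ge\sum_{e\text{ leaving }P}y(e)V(e).$$
Summing over $P$ and rearranging gives
$$V(0)\ge\sum_P\rho(P,b)\,y(P\to\mathrm{stop})-\sum_PV(P)\bigl(\mathrm{out}(P)-\mathrm{in}(P)-\mathbf 1_{P=0}\bigr).$$
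The right side is at least $g_b(w)$ because $0\le V(P)\le1$. $\square$

> **Algorithm 1: Gradient Ascent over Clock Auctions**
>
> Input: grid size $m$, degree $d$, horizon $T$.
>
> Set $w_1=0$ and $\eta=2^d/\lceil\sqrt T\rceil$. For $t=1,\dots,T$:
>
> 1. Run $\mathcal C_{w_t}$ and observe the rounded bids $b_t$.
> 2. Compute a supergradient $\nabla_t$ of $g_{b_t}$ at $w_t$.
> 3. Let $w_{t+1}$ be $w_t+\eta\nabla_t$ with every entry clipped to $[-2^d,2^d]$.

In (1), the value $y(e)$ has slope in $[-1,0]$ in the term for the tail of $e$. It has slope in $[0,1]$ in the term for the head of $e$, or in the revenue term if $e$ leads to $\mathrm{stop}$. Each weight affects only one edge. We may therefore take the entries of $\nabla_t$ to be multiples of $1/m$ in $[-1,1]$. All weights are then integer multiples of $\eta/m$, and a round takes time polynomial in $M$ and $\log T$.

### 3.3 Regret Analysis

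We now construct weights that imitate a given priority auction. The first step is to run that auction on a clock.

**Lemma 3.4.** *For every priority auction $a$ there is a clock auction such that, on every $b\in\{-1,\dots,m\}^n$:*

1. *its revenue is $\mathrm{Rev}(a,b)$;*
2. *its walk does not change when an inactive bid is replaced by $-1$;*
3. *if at most $d$ bidders are active, its walk is a path in $G$ with at most $\ell=(d+1)(m+1)+1$ edges.*

*Proof.* The first phase passes through $P^0,\dots,P^{m+1}$, where $P^c_i=\min\{c,r_i\}$ for active $i$ and $P^c_i=c$ for inactive $i$. The vector $P^{c+1}$ can be computed from $b\wedge P^c$. Indeed, if $r_i>c$ then $P_i^{c+1}=c+1$ in either case. If $r_i\le c$ then $P^c_i\ge r_i$, so $\min\{b_i,P_i^c\}$ reveals whether $i$ is active.

After this phase, the active bidders face their reserves and the others face $m+1$, which they reject. In the second phase, while at least two bidders accept, we raise by one the price of the accepting bidder whose pair $(i,P_i)$ is lowest. Then we stop.

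If nobody is active, the revenue is $0$. Otherwise exactly one bidder $i$ accepts the final prices $P$. Every other active bidder $j$ dropped out when $(j,b_j)$ was below $i$'s current pair, so the bid $P_i$ wins in $a$. If $P_i>r_i$, then $i$'s price was last raised when $(i,P_i-1)$ was below the current pair of another accepting bidder $j$, and hence below $(j,b_j)$. So the bid $P_i-1$ loses in $a$. This proves the first claim.

The procedure uses nothing about an inactive bidder except that he is inactive, which gives the second claim. For the third, all inactive bidders always share one price, and the two phases take at most $m+1$ and $d(m+1)$ steps. $\square$

Let $Z_a(b)$ be the number of bidders who are active in $a$ on $b$.

**Lemma 3.5 (Truncation).** *For every priority auction $a$ there is $w^*\in[-2^d,2^d]^M$ with the following property. If $Z_a(b)\le d$ then $g_b(w^*)=\mathrm{Rev}(a,b)$, and otherwise*
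$$g_b(w^*)\ge\mathrm{Rev}(a,b)-(\ell+2)\,2^{-d}\,6^{Z_a(b)}.$$

*Proof.* For an edge $e$ of $G$, let $\chi_e(b)$ indicate that the walk of Lemma 3.4 uses $e$. Write $z^B$ for the profile that agrees with $z$ on $B$ and equals $-1$ elsewhere. Define
$$w^*(e,A,z)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\chi_e(z^B).$$
These entries have absolute value at most $2^d$.

Fix $b$ and let $S$ be its set of active bidders. If $e$ leaves $P$, Lemma 3.2 gives $\chi_e((b\wedge P)^B)=\chi_e(b^B)$. Hence the vector $y=y_{w^*,b}$ equals
$$y=\sum_{|A|\le d}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\chi(b^B).\tag{2}$$
If $A$ contains an inactive bidder $j$, the terms for $B$ and $B\cup\{j\}$ cancel by Lemma 3.4(2). So we may restrict (2) to $A\subseteq S$.

If $|S|\le d$, Möbius inversion gives $y=\chi(b^S)=\chi(b)$. This is the unit flow along the walk, so the penalty vanishes and $g_b(w^*)=\mathrm{Rev}(a,b)$.

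Suppose $|S|>d$. Then (2) has at most $3^{|S|}$ terms. Since $|B|\le d$, each term is a signed path in $G$ from $0$ to $\mathrm{stop}$ with at most $\ell$ edges. The signs sum to $1$, because they cancel for each nonempty $A$. So $y$ is a signed unit flow:
$$\sum_{e\text{ leaving }P}y(e)=\mathrm{in}(P)+\mathbf 1_{P=0}\qquad\text{for all }P\in\mathcal P.$$
The penalty in (1) is therefore $\sum_e(-y(e))^+\le\ell\,3^{|S|}$. The first sum in (1) is at least $-3^{|S|}$. The claim follows from $\mathrm{Rev}(a,b)\le1\le3^{|S|}\le2^{-d}6^{|S|}$. $\square$

These lemmas give a guarantee that makes no assumption on the bids.

**Theorem 3.6.** *For every bid sequence and every priority auction $a$, the expected revenue of Algorithm 1 is at least*
$$\sum_{t=1}^T\mathrm{Rev}(a,b_t)-(\ell+2)\,2^{-d}\sum_{t:\,Z_a(b_t)>d}6^{Z_a(b_t)}-K^{4d+2}\sqrt T.$$

*Proof.* The standard bound for projected online gradient ascent (Zinkevich, 2003) gives
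$$\sum_t\bigl(g_{b_t}(w^*)-g_{b_t}(w_t)\bigr)\le\frac{\|w^*\|_2^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|_2^2\le2^dM\lceil\sqrt T\rceil\le K^{4d+2}\sqrt T.$$
Apply Lemma 3.3 to $w_t$ and Lemma 3.5 to $w^*$. $\square$

**Theorem 3.7 (Competing with Myerson in Polynomial Time).** *There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1/2]$ and $T\ge(n/\epsilon)^{C\log(1/\epsilon)}$. Algorithm 1, with $m$ and $d$ depending only on $\epsilon$, runs in time $O(T^C)$ on the rounded bids and has regret at most $\epsilon T$ on every balanced process.*

*Proof.* Take $m=\lceil4/\epsilon\rceil$ and $L=2\ln(8/\epsilon)$. The auction $a$ of Lemma 2.4 has $\mathrm{Rev}(a,F)\ge\mathrm{Opt}(F)-\epsilon/2$. By independence,
$$\mathbb E_F\,6^{Z_a}=\prod_i\bigl(1+5\Pr[i\text{ active}]\bigr)\le e^{5(L+1)}.$$
Let $d$ be the least positive integer with $(\ell+2)2^{-d}e^{5(L+1)}\le\epsilon/4$, so that $d=O(\log(1/\epsilon))$. Taking expectations in Theorem 3.6 and using balance,
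$$\mathrm{Regret}\le\tfrac34\epsilon T+K^{4d+2}\sqrt T.$$
This is at most $\epsilon T$ once $T\ge16K^{8d+4}/\epsilon^2=(n/\epsilon)^{O(\log(1/\epsilon))}$. For such $T$ we have $M\le T$, which gives the running time. $\square$

## 4 A Computational Lower Bound

Our lower bound rests on the hardness of noisy $k$-XOR, also called sparse LPN. A sample is a pair $(A,y)$, where $A$ is a uniform $k$-subset of $[N]$ and $y$ is a bit. In the *null* case $y$ is uniform. In the *planted* case a secret $\sigma\in\{0,1\}^N$ is drawn uniformly once, and $y$ is $\bigoplus_{j\in A}\sigma_j$ flipped with probability $1/4$.

**Assumption 4.1 (Noisy XOR).** There are $c_0>0$ and $k_0$ such that, for every constant $k\ge k_0$, no randomized polynomial-time algorithm given $\lfloor N^{c_0k}\rfloor$ samples distinguishes the two cases with advantage at least $1/2$ for all large $N$.

Known polynomial-time algorithms need about $N^{k/2}$ samples, and Appendix A points to evidence for the assumption. Some assumption is unavoidable: if $\mathrm P=\mathrm{NP}$, the oracle of Dudík et al. can be implemented in polynomial time.

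### 4.1 Splitting a Product Distribution

Fix an integer $s\ge1$ and let $k=\max\{k_0,\lceil(s+1)/c_0\rceil\}$. Take $N\ge6k$, and set
$$n=N+2,\qquad T=n^s,\qquad\lambda=2^{-5k}/12,\qquad\Delta=2^{-k}/10,\qquad\beta=\lambda\Delta/2.$$

**Construction of the Distributions.** The bidders are $0,1,\dots,N+1$. In every distribution below, the last bidder's value is independent of the others and uniform on $\{j/(12Q):1\le j\le Q\}$. We call this value the *tag*. It matters only in Section 4.3, for which we set $Q=Q_0Q_1$ with
$$Q_0=8\lambda^{-1}\tbinom Nk\bigl(k(N-k)(N-2k)\bigr)^N,\qquad Q_1=4T^2/\beta.$$
Both are integers with $\mathrm{poly}(N)$ bits.

Let $\alpha=k/N$. The product distribution $F_\sigma$ is as follows.

- Bidder $0$ has value $3/4$ with probability $1/3$, and value $1$ otherwise.
- Bidder $j\in[N]$ has value $1/2$ with probability $\alpha$. If $\sigma_j=0$, he also has value $1$ with probability $\alpha$. With the remaining probability his value is $0$.

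A sample $(A,y)$ defines a profile in which the bidders in $A$ have value $1/2$, the other bidders in $[N]$ have value $0$, and bidder $0$ has value $(3+y)/4$. Let $D_\sigma$ and $D_{\mathrm{null}}$ be the laws of this profile in the two cases.

Ignoring the tag, each profile in the support of $D_\sigma$ has $D_\sigma$-probability at most $1/\binom Nk\le\alpha^k$. Its $F_\sigma$-probability is at least $\frac13\alpha^k(1-2\alpha)^N\ge\frac13\alpha^ke^{-3k}$. Hence $\lambda D_\sigma\le F_\sigma/4$ pointwise, and there is a distribution $D'_\sigma$ with
$$F_\sigma=\lambda D_\sigma+(1-\lambda)D'_\sigma.$$

The comparison auction $a_\sigma$ sells to the lowest-indexed bidder with value $1$. If there is none, it sells to the lowest-indexed $j\in[N]$ with $\sigma_j=1$ and $v_j\ge1/2$. If there is none of those either, it sells to bidder $0$ provided $v_0\ge3/4$. The winner pays his least winning bid. The allocation is monotone, so $a_\sigma$ is truthful.

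**Lemma 4.2.** *No truthful auction earns more than $a_\sigma$ on $D'_\sigma$.*

*Proof.* Let $\mu=F_\sigma-\lambda D_\sigma$, so that $\frac34F_\sigma\le\mu\le F_\sigma$. Let $I=\{0\}\cup\{j\in[N]:\sigma_j=0\}$. Put $u_0=3/4$, and $u_j=1/2$ for the other $j\in I$.

Every auction satisfies $p_i(v)\le v_ix_i(v)$. For $i\in I$ with value $1$ we use a stronger bound. Bidding $u_i$ would give him utility at least $(1-u_i)x_i(u_i,v_{-i})$, so truthfulness implies
$$p_i(1,v_{-i})\le x_i(1,v_{-i})-(1-u_i)\,x_i(u_i,v_{-i}).\tag{3}$$
Summing these bounds over the support of $F_\sigma$ gives
$$\sum_v\mu(v)\,\mathrm{Rev}(a,v)\le\sum_v\mu(v)\sum_ix_i(v)\,\phi_i(v),\tag{4}$$
where
$$\phi_i(v)=\begin{cases}u_i-(1-u_i)\,\mu(1,v_{-i})/\mu(v)&\text{if }i\in I\text{ and }v_i=u_i,\\ v_i&\text{otherwise.}\end{cases}$$
The payments of $a_\sigma$ meet every bound used with equality, so (4) is an equality for $a_\sigma$.

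It remains to compare the $\phi_i$.

- A bidder with value $1$ has $\phi_i=1$.
- A bidder with $\sigma_j=1$ and value $1/2$ has $\phi_j=1/2$.
- If $v_0=3/4$, then $\mu(1,v_{-0})/\mu(v)\in[3/2,8/3]$, so $\phi_0\in[1/12,3/8]$.
- If $\sigma_j=0$ and $v_j=1/2$, then $\mu(1,v_{-j})=F_\sigma(1,v_{-j})=F_\sigma(v)\ge\mu(v)$, so $\phi_j\le0$.
- All remaining bidders have $\phi_i\le1/12$.

Thus $a_\sigma$ always sells to a bidder with the largest $\phi_i$, and that value is positive. It therefore maximizes the right side of (4). $\square$

Call $\sigma$ *typical* if its Hamming weight is within $N^{2/3}$ of $N/2$. A uniform secret is typical with probability $1-o(1)$.

**Lemma 4.3.** *Every truthful auction earns at most $3/4$ on $D_{\mathrm{null}}$. For large $N$ and typical $\sigma$, $\mathrm{Rev}(a_\sigma,D_\sigma)\ge3/4+\Delta$.*

*Proof.* Under $D_{\mathrm{null}}$, bidder $0$'s two values are equally likely given $v_{-0}$. Using (3) for bidder $0$ alone gives (4) with $\phi_0=1/2$ at value $3/4$, with $\phi_0=1$ at value $1$, and with all other $\phi_i\le1/2$. The revenue is thus at most $3/4$.

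Under $D_\sigma$, let $E$ be the event that $\sigma$ vanishes on $A$. On $E$ the auction $a_\sigma$ earns $3/4$. Off $E$ it earns $1$ if $y=1$ and $1/2$ if $y=0$. Its revenue is therefore $\frac34-\frac14(-1)^y(1-\mathbf 1_E)$, which has mean
$$\frac34+\frac18\Bigl(\Pr[E]-\mathbb E\,(-1)^{\sum_{j\in A}\sigma_j}\Bigr).$$
For typical $\sigma$ and fixed $k$, the expression in parentheses is $2^{-k}+o(1)$. $\square$

### 4.2 Two-Season Processes

A *two-season process* first draws a number $H$. It then draws $H$ profiles from $D_\sigma$ followed by $T-H$ profiles from $D'_\sigma$, all independently. We use two laws for $H$:

- (I) $H$ is binomial with parameters $T$ and $\lambda$.
- (II) $H=T$ with probability $\lambda$, and $H=0$ otherwise.

Both have mean $\lambda T$, so both processes are $F_\sigma$-balanced.

**Lemma 4.4.** *Fix a polynomial-time seller and either law of $H$. Under Assumption 4.1, for infinitely many $N$ there is a secret $\sigma$ on whose two-season process the regret exceeds $\beta T$.*

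*Proof.* Suppose instead that the regret is at most $\beta T$ for all large $N$ and all $\sigma$. We build a distinguisher. In one trial, draw $H$, convert $H$ fresh samples into profiles, and present them to a fresh copy of the seller as its first $H$ rounds. Let $X\in[0,1]$ be the revenue collected, divided by $T$. A trial does not require knowledge of $\sigma$.

In the null case each profile is independent of the auction it meets. Lemma 4.3 gives $\mathbb EX\le\frac34\lambda$.

In the planted case, a trial is distributed as the first season. By Lemma 4.2, the seller would earn at most $(1-\lambda)T\,\mathrm{Rev}(a_\sigma,D'_\sigma)$ in expectation during the second season. Since $\mathrm{Opt}(F_\sigma)\ge\mathrm{Rev}(a_\sigma,F_\sigma)$,
$$\beta T\ge\mathrm{Regret}\ge\lambda T\,\mathrm{Rev}(a_\sigma,D_\sigma)-T\,\mathbb EX.$$
For typical $\sigma$ this gives $\mathbb EX\ge\lambda(\frac34+\Delta)-\beta=\frac34\lambda+\beta$.

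Run $O(\beta^{-2})$ trials and compare their average with $\frac34\lambda+\frac\beta2$. The trials are independent given $\sigma$, so Hoeffding's inequality makes the error probability at most $1/10+o(1)$ in each case. The test runs in polynomial time and uses $O(T/\beta^2)$ samples. For large $N$ this is at most $N^{s+1}\le N^{c_0k}$, contradicting Assumption 4.1. $\square$

### 4.3 Reordered Samples and Markovian Adversaries

We now realize the two-season processes in the two models from the introduction.

**Theorem 4.5.** *Under Assumption 4.1 there is a constant $C$ such that, for every integer $s\ge1$ and every polynomial-time seller, each of the following holds for infinitely many $n$, with $T=n^s$.*

1. *The regret is at least $2^{-Cs}T$ on some reordering of an i.i.d. sample from a product distribution.*
2. *The regret is at least $2^{-Cs}T$ on some stationary reversible Markov chain on finitely many bid profiles, with a product stationary distribution and spectral gap at least $2^{-Cs}/T$.*

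*Proof.* Note that $\beta=2^{-6k}/240$ and $k=O(s)$. Take $N$ and $\sigma$ from Lemma 4.4, and let $\pi(v)=\lambda D_\sigma(v)/F_\sigma(v)\le1/4$. This ratio does not depend on the tag.

For the first claim, draw $T$ profiles from $F_\sigma$. Mark each profile $v$ independently with probability $\pi(v)$, and move the marked profiles to the front. The result is the two-season process with law (I).

For the second claim we start from law (II) and hide the season in the tag. Let $\bar v$ denote a profile without its tag. The probabilities defining $D_\sigma$ and $F_\sigma$ show that $\pi(\bar v)$ is a multiple of $1/Q_0$. For each $\bar v$ independently, choose a uniformly random set $R_{\bar v}$ of $\pi(\bar v)Q$ tags. Let $\Omega$ consist of the profiles whose tag lies in $R_{\bar v}$. Then $F_\sigma(\Omega)=\lambda$. The untagged profile follows $D_\sigma$ conditionally on $\Omega$, and $D'_\sigma$ conditionally on $\Omega^c$.

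Let $\gamma=\beta/(4T)$, and start the following chain from $F_\sigma$. With probability $1-\gamma$, redraw the profile from $F_\sigma$ conditioned on its current side, $\Omega$ or $\Omega^c$. With probability $\gamma$, redraw it from $F_\sigma$. Both moves are orthogonal projections in $L^2(F_\sigma)$. So the chain is stationary and reversible, with eigenvalues $1$, $1-\gamma$ and $0$, and its gap is $\gamma$.

We compare its trajectory, averaged over the sets $R_{\bar v}$, with the two-season process. With probability at least $1-\gamma T$ the second move never occurs. Conditionally on this, the season and the untagged profiles have the same joint law in both processes.

Condition on these as well. In both processes, the tags attached to different $\bar v$ are independent. If $\bar v$ occurs $j$ times, its tags are drawn uniformly from a set of size at least $Q_1$, so they are distinct except with probability at most $j^2/Q_1$. Given that they are distinct, by symmetry they form a uniform tuple of distinct tags in both processes. The total variation distance is therefore at most $\gamma T+T^2/Q_1=\beta/2$.

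Total revenue lies in $[0,T]$, so the regret averaged over the sets $R_{\bar v}$ is at least $\beta T/2$. Some choice of the sets has at least this regret. $\square$

## 5 The Statistical Rate

We now drop the restriction on running time. We approximate the comparison auction at all resolutions at once, and pay for each refinement only in proportion to how much it changes the revenue. The next two lemmas are proved in Appendix B.

**Lemma 5.1 (Coarsening).** *For every integer $J\ge1$ there is a family $\mathcal A_J$ of at most $(m+2)^{3nJ}$ priority auctions with the following property. For every product distribution $F$ and every priority auction $a$ of mass at most $\Lambda$, some $a'\in\mathcal A_J$ satisfies $\mathbb E_F|\mathrm{Rev}(a,b)-\mathrm{Rev}(a',b)|\le3\Lambda^2/J$.*

Let $\mathcal B_0,\dots,\mathcal B_\kappa$ be families of priority auctions. For a *chain* of auctions $a_j\in\mathcal B_j$, put $h_j=\mathrm{Rev}(a_j,\cdot)-\mathrm{Rev}(a_{j-1},\cdot)$. We use the conventions $\mathrm{Rev}(a_{-1},\cdot)=0$ and $|\mathcal B_{-1}|=1$.

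**Lemma 5.2 (Chaining).** *For any $\eta_0,\dots,\eta_\kappa\in(0,1/2]$ there is a seller whose expected revenue, for every bid sequence and every chain, is at least*
$$\sum_t\mathrm{Rev}(a_\kappa,b_t)-\sum_{j=0}^\kappa\Bigl(\frac{\ln(|\mathcal B_j||\mathcal B_{j-1}|)}{\eta_j}+\eta_j\sum_th_j(b_t)^2\Bigr).\tag{5}$$

**Theorem 5.3.** *For $T\ge2$, some seller has regret $O(\sqrt{nT}\log^3T)$ on every balanced process.*

*Proof.* The claim is trivial if $T<4n$. Otherwise take $m=T$, $\mathcal B_j=\mathcal A_{2^j}$ and $\eta_j=2^j\sqrt{n/T}$. Let $\kappa=O(\log T)$ be the largest index with $\eta_\kappa\le1/2$, and use the seller of Lemma 5.2. These choices do not depend on $F$.

Let $a$ be given by Lemma 2.4 with $L=2\ln T$, and put $\Lambda=L+1$. Then $\mathrm{Rev}(a,F)\ge\mathrm{Opt}(F)-3/T$. Let $a_j\in\mathcal B_j$ be its approximation from Lemma 5.1. Since $|h_j|\le1$, the triangle inequality gives $\mathbb E_Fh_j^2\le9\Lambda^2/2^j$ for $j\ge1$, and this bound is trivial for $j=0$. Also $\ln(|\mathcal B_j||\mathcal B_{j-1}|)\le5n2^j\ln(T+2)$. Taking expectations in (5),
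$$\mathrm{Regret}\le3+\frac{3\Lambda^2T}{2^\kappa}+(\kappa+1)\bigl(5\ln(T+2)+9\Lambda^2\bigr)\sqrt{nT}.$$
The theorem follows because $2^\kappa>\frac14\sqrt{T/n}$. $\square$

For $T\ge n$ this is optimal up to logarithmic factors. A better bound would, by online-to-batch conversion, contradict the $\Omega(n/\epsilon^2)$ sample lower bound of Guo et al. (2019) for i.i.d. bids.

## 6 Conclusion

Myerson's revenue remains attainable when bidders are independent only in aggregate. The statistical cost of this weaker assumption is at most logarithmic. Its computational cost, under the noisy XOR assumption, is that the number of rounds becomes a polynomial in $n$ of degree $\Theta(\log(1/\epsilon))$. This quantifies what the offline oracle contributes in this problem.

Three questions remain. First, our bounds match for fixed $\epsilon$, and we do not know whether the factor $(1/\epsilon)^{O(\log(1/\epsilon))}$ is needed when $\epsilon$ is much smaller than $1/n$. Second, in matroids of large rank many bidders must stay active, so pruning alone does not give a comparable bound. Third, the seller of Theorem 5.3 comes from the minimax theorem. Can a perturbed-leader algorithm attain the same rate with one oracle call per round?

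## A Further Related Work

**Online Learning.** The closest earlier work is Section 4 of Dudík et al. (2020). Wang et al. (2022) and Block and Shetty (2025) refine Generalized FTPL and keep its oracle. Hazan and Koren (2016) show that an offline oracle does not suffice for efficient online learning in general. Our question is what happens without one.

Several of our tools are borrowed. Abbasi-Yadkori et al. (2014) represent occupancy measures of Markov decision processes by linear features, penalize violated constraints, and normalize positive parts into a policy. Lemma 3.3 adapts this idea, with features restricted to censored bids to ensure truthfulness. Low-degree relaxations for improper learning come from Kalai et al. (2008) and, for general product distributions, Blais et al. (2010). The truncation in Lemma 3.5 is in the spirit of the Bonferroni inequalities. Lemma 5.2 is an instance of the minimax approach to adaptive regret bounds of Foster et al. (2015). Cesa-Bianchi et al. (2017) apply chaining to contextual reserve prices.

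Assumption 4.1 originates with Feige (2002) and Alekhnovich (2003). It is supported by statistical-query lower bounds (Feldman et al., 2015), sum-of-squares lower bounds for refutation (Kothari et al., 2017), and low-degree lower bounds (Bangachev et al., 2024). Daniely et al. (2013) and Daniely (2016) derive hardness of improper learning from random constraint satisfaction. The correlation between a parity and a conjunction, used in Lemma 4.3, is a standard device in agnostic learning.

**Auction Design.** Cole and Roughgarden (2014) initiated the study of the sample complexity of Myerson's auction, and Guo et al. (2019) settled it up to logarithmic factors. The hard instances of Guo et al. have a default winner and two hidden types of competitors, as $F_\sigma$ does. Durvasula et al. (2023) study online learning of non-parametric auction classes against smooth adversaries. Smoothness constrains every round, whereas balance constrains only the average over rounds. Clock auctions and their incentive properties are developed by Milgrom and Segal (2020), and the ascending implementation of Myerson's auction is folklore.

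Earlier hardness results for correlated bids restrict the form of the auction. Roughgarden and Wang (2016) treat bidder-specific reserves, and Papadimitriou and Pierrakos (2011) treat deterministic auctions. For an explicitly given distribution, the best auction that is truthful in expectation can be found by linear programming (Dobzinski et al., 2011). Theorem 4.5 applies to this unrestricted class, and its benchmark is Myerson's revenue for a product distribution.

## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.1

Let $\mathcal A_J$ contain the priority auctions whose order consists of $2J+1$ consecutive blocks, possibly empty, each sorted by bidder index and then by bid. Let $\tau_{i,h}$ be the least bid of $i$ whose pair lies in block $h$ or higher, and $m+1$ if there is none. These $n(2J+1)$ numbers determine the auction, which gives the size bound.

Scan the order of $a$ upward. For each $j\in[J]$, mark the first pair at which the cumulative mass reaches $j\Lambda/J$, if there is one. Make each marked pair a block, and make each maximal run of unmarked pairs a block. There are at most $2J+1$ blocks, and every unmarked block has mass at most $\Lambda/J$. Sorting within blocks gives $a'\in\mathcal A_J$.

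Two bidders can share a block only if it is unmarked. By independence, this happens with probability at most the sum of the squared masses of the unmarked blocks, which is at most $\Lambda^2/J$.

Suppose no block is shared. With at most one active bidder, the two auctions agree. Otherwise they have the same winner $i$ and the same runner-up, who lies in some block $h$. Both prices then lie in $[\tau_{i,h}/m,\ \tau_{i,h+1}/m]$. If $h$ is marked, it contains no pair of $i$, so this interval is a point. If $h$ is unmarked, the probability that $i$ is active and another bidder lies in $h$ is at most $\Pr[i\text{ active}]\cdot\Lambda/J$. These cases contribute at most
$$\sum_i\Pr[i\text{ active}]\cdot\frac\Lambda J\sum_h\frac{\tau_{i,h+1}-\tau_{i,h}}m\le\frac{\Lambda^2}J\cdot\frac{m+1}m\le\frac{2\Lambda^2}J$$
to the expected absolute difference in revenue. $\square$

### B.2 Proof of Lemma 5.2

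Consider the following finite zero-sum game. The adversary chooses a sequence of rounded profiles, and the seller chooses a map from histories to $\mathcal B_\kappa$. The seller pays the maximum of (5) over chains, minus its revenue. By the minimax theorem, it suffices to give, for each distribution over sequences, a seller whose expected payment is at most $0$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ profiles. In round $t$ the seller plays an auction in $\mathcal B_\kappa$ with the highest conditional expected revenue. For every chain, this conditional revenue is at least $\mathbb E_t\mathrm{Rev}(a_\kappa,b_t)=\sum_j\mathbb E_th_j(b_t)$. The expected payment is therefore at most
$$\sum_{j=0}^\kappa\Bigl(\mathbb E\max_{h_j}Y_j(h_j)-\frac{\ln(|\mathcal B_j||\mathcal B_{j-1}|)}{\eta_j}\Bigr),\qquad Y_j(h)=\sum_t\bigl(h(b_t)-\mathbb E_th(b_t)-\eta_jh(b_t)^2\bigr).$$

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. So for each fixed $h$ with $|h|\le1$,
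$$\mathbb E_t\exp\bigl(\eta_jh(b_t)-\eta_j^2h(b_t)^2\bigr)\le1+\eta_j\mathbb E_th(b_t)\le\exp\bigl(\eta_j\mathbb E_th(b_t)\bigr).$$
Iterating over $t$ gives $\mathbb E\,e^{\eta_jY_j(h)}\le1$. There are at most $|\mathcal B_j||\mathcal B_{j-1}|$ possibilities for $h_j$, so Jensen's inequality gives $\eta_j\,\mathbb E\max_{h_j}Y_j(h_j)\le\ln(|\mathcal B_j||\mathcal B_{j-1}|)$. Every term in the sum over $j$ is thus at most $0$. $\square$
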